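# The Gap Between Gaussian Networks and Their Best Linear Finite-Field Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear deterministic model of Avestimehr, Diggavi and Tse replaces a Gaussian network by a network of matrices over a finite field. Particular rules for choosing the matrices are known to fail. We ask whether some choice always gives the capacity region to within a constant number of bits.

We show that it does not. For every $m\ge1$ we give a sequence of single-antenna Gaussian interference channels with $2m+7$ users and growing SNR. Every linear model with no additional links misses their capacity regions by $\Omega((\log \mathrm{SNR})^{m/(m+1)})$ bits. The field and the matrices may depend on the gains, and the codes may be nonlinear. The nonzero gains are powers of two taking $m+1$ values, and we prove a matching upper bound for all single-hop networks with such gains.

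Finally, we consider connections governed by cuts. Every Gaussian network has a linear model that reproduces all cut values to within a constant depending only on the number of antennas. This constant must grow exponentially, even for multiple access channels.

## I. Introduction

Much of what is known about wireless networks was first found in a noiseless algebraic model. In the ADT model of Avestimehr, Diggavi and Tse [1], signals are vectors over a finite field, attenuation is a shift, and interference is addition. Kim and Médard [2] placed the model within algebraic network coding, allowed larger fields, and studied general connection sets. They explicitly left aside whether it approximates the Gaussian networks for which it was designed.

Reference [3] shows that the binary shift model gives the capacity region of the two-user interference channel to within a constant. Anand and Kumar [4] show that the shift model can have an unbounded gap, because it ignores signs and phases. They obtain a constant gap for relay and interference networks with a different deterministic model, which is not linear over a field. Their counterexample disappears if a link may carry the coefficient $-1$, and models with general coefficients have been studied in [5]–[7]. These works leave open whether a sufficiently well chosen linear model is always accurate to a constant.

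In this paper, we optimize over all linear models and obtain three results.

* For interference channels, no constant gap is possible. With $2m+7$ users and suitable gains of magnitude at most $2^L$, every linear model has gap $\Omega(L^{m/(m+1)})$ (Theorem 6).
* This order is attained for all single-hop networks whose nonzero gains are signed powers of two with at most $m+1$ exponents (Theorem 9).
* Cut values can always be matched to within a constant, but the constant is at least exponential in the network size (Theorems 11 and 13).

Several tools are borrowed. Sumset inequalities entered interference converses through Etkin and Ordentlich [8]; see also [9]. Lemma 2 adapts entropy inequalities from [10], [11], and Lemma 4 is an elementary case of the theory of locally linearly dependent operators [12]. Our tower of gains resembles the Masser–Philippon example for the Nullstellensatz (see [13]). Digit expansions were used to transfer codes in [14]. Repeated squaring by von Staudt constructions appears in [15].

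Section II gives the model, and Section III the channels. Section IV bounds their Gaussian capacity regions, and Section V shows that every linear model violates the bounds. Section VI gives the matching construction. Section VII treats cut values.

## II. Network Model

In a *Gaussian network*, receive antenna $k$ observes
$$Y_k=\sum_i g_{ki}X_i+Z_k .$$
The gains are real, constant and known to all nodes. Each input has average power at most one, and the noises are independent standard Gaussians.

A *linear network* on the same antennas consists of a finite field $\mathbb F$, finite-dimensional input and output spaces, and linear maps $G_{ki}$, with $y_k=\sum_iG_{ki}x_i$. It is a *linear model* of the Gaussian network if $G_{ki}=0$ whenever $g_{ki}=0$. Nothing else is required. Logarithms are binary, and all dimensions and ranks over $\mathbb F$ are measured in bits, that is, multiplied by $\log|\mathbb F|$.

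A *connection set* is a list of independent messages, each held by one node and wanted by some others. Capacity regions are defined with arbitrary codes and vanishing average error. A network is *single-hop* if each node only transmits or only receives. In an *interference channel*, receiver $k$ wants one message from transmitter $k$.

**Definition 1.** The *gap* between two rate regions is the least $\Delta$ such that, whenever $R$ lies in either region, the vector with entries $\max(R_c-\Delta,0)$ lies in the other.

As usual, a constant gap means one that is uniform over the gains. We use the following standard fact (compare [4]).

**Lemma 1 (Transfer of Codes).** Consider two single-hop networks with the same nodes and connections. Suppose that, for every length-$n$ code on the first, each transmitter can map its codewords to admissible inputs of the second so that
$$I(W_c;Y_k'^{\,n})\ge I(W_c;Y_k^n)-n\Delta$$
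for all messages $W_c$ and receivers $k$. Then every rate vector of the first network, reduced by $\Delta$ as in Definition 1, lies in the capacity region of the second.

*Proof:* Repeat the code with independent messages. The resulting channel from $W_c$ to each intended receiver is memoryless. Apply an independent random outer code to each message, and use Fano's inequality for the original code. ∎

## III. A Family of Interference Channels

Fix integers $m\ge1$ and $S\ge 50m$, and put
$$L=S^{m+1},\qquad \lambda_j=2^{-S^j}\quad(0\le j\le m).$$
Thus
$$2\lambda_0=1,\qquad \lambda_j=\lambda_{j-1}^S,\qquad \lambda_m^S=2^{-L}.\tag{1}$$

Let $\Sigma=\{a_0,a_1,b,u_1,\dots,u_m\}$, and read the index of $a_j$ modulo 2. The channel $\mathcal G_{m,S}$ has a user $o$, the users in $\Sigma$, and a user $t_s$ for each $s\in\Sigma$. This makes $2m+7$ users. In Sections III–V we absorb a factor $2^L$ into the inputs, so that each has power at most $4^L$. The outputs are
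$$
\begin{aligned}
Y_i&=X_i+Z_i, && i\in\{o,a_0,a_1\},\\
Y_b&=\lambda_mX_b+Z_b,\\
Y_{u_j}&=X_{u_j}+X_{a_j}+\lambda_jX_b+Z_{u_j}, && 1\le j\le m,\\
Y_{t_s}&=X_{t_s}+X_o+X_s+Z_{t_s}, && s\in\Sigma .
\end{aligned}
$$
In the original normalization, the nonzero gains are $2^L$ and $2^{L-S^j}$ for $1\le j\le m$. An *edge* $i\to k$ is a nonzero cross link. There are $4m+6$ edges, and no two are opposite.

A *test* consists of a set $P$ of *carriers* and a set $T$ of *monitors*. We use the following $2m+1$ tests.

| Test | Carriers $P$ | Monitors $T$ |
|---|---|---|
| $\mathsf A_j$, $1\le j\le m$ | $o,a_j,u_j$ | $t_{a_j},t_{u_j}$ |
| $\mathsf B_1$ | $o,b,u_1$ | $t_b,t_{u_1}$ |
| $\mathsf B_j$, $2\le j\le m$ | $o,b,u_j,a_{j-1}$ | $t_b,t_{u_j},t_{a_{j-1}},u_{j-1}$ |
| $\mathsf F$ | $o,b,a_m$ | $t_b,t_{a_m},u_m$ |

In every test, both interferers of each monitor are carriers.

### A. Why these gains are chosen

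The following picture is not used in the proofs. Suppose the carriers have rate $w$ and the monitors have rate close to $L-w$. Then the two interferers at each monitor must overlap almost completely, so the carriers use essentially one additively closed signal set.

Over the reals, such a set is nearly invariant under $1/2$. By (1), near invariance under $\lambda_{j-1}$ gives near invariance under $\lambda_j$, with $S$ times the error. Also, $S$ applications of $\lambda_m$ push every signal below the noise. Thus the gains behave both as scalars and as nilpotent maps.

No nonzero map over a field does both. A model whose links act as shifts performs too well in some test $\mathsf A_j$ or $\mathsf B_j$. A model whose links act as scalars performs too well in test $\mathsf F$.

## IV. Bounds for the Gaussian Channel

For a random vector $A\in\mathbb R^n$ with finite second moment, let $\Phi(A)=\frac1nI(A;A+Z)$, where $Z$ is independent standard Gaussian noise. Define
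$$D(B|A)=\Phi(A+B)-\Phi(A)=\tfrac1nI(B;A+B+Z)\ \ge 0 .$$
The two arguments of $D$ are always replaced by *independent* copies. In particular, $D(B|B)$ need not vanish.

**Lemma 2.** For $0<c\le1$:

1. $D(C|A)\le D(C|B)+D(B|A)$.
2. $D(cB|cA)\le D(B|A)$.
3. $\Phi(cB)\le\Phi(B)\le\Phi(cB)+\log(1/c)$.
4. $D(c^SB|B)\le S\,D(cB|B)$ and $D(B|c^SB)\le S\,D(B|cB)$.
5. $D(\tfrac12B|B)\le4D(B|B)+1$.

*Proof:* For independent $A,B,C$, data processing gives
$$\Phi(A+B+C)-\Phi(A+B)\le D(C|B).\tag{2}$$
Together with $\Phi(A+C)\le\Phi(A+B+C)$, this proves 1).

Scaling the signals by $c$ is equivalent to adding independent noise. This proves 2) and the first half of 3). The second half follows from $h(B+Z/c)\ge h(B+Z)$. For 4), apply 1) along $B,cB,\dots,c^SB$ and bound each step by 2).

For 5), let $W$ be independent of a possibly dependent pair $(U,V)$. Put $Y_1=W+U+Z_1$ and $Y_2=W+V+Z_2$. The map $(y_1,y_2)\mapsto(y_1-y_2,(y_1+y_2)/2)$ preserves volume. Conditioning its second coordinate on $(U,V,Z_1-Z_2)$ gives
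$$h(Y_1)+h(Y_2)\ge h(U-V+\sqrt2Z)+h(W+Z/\sqrt2).$$
Subtracting $2h(Z)$ and using 3), we obtain
$$\Phi(U-V)+\Phi(W)\le\Phi(W+U)+\Phi(W+V)+\tfrac12.\tag{3}$$

Let $B_1,B_2,B_3$ be independent copies of $B$, and write $\phi=\Phi(B)$ and $d=D(B|B)$. By (2), $\Phi(B_1+B_2+B_3)\le\phi+2d$. By (3), $\Phi(B_1-B_2)\le\phi+2d+\frac12$. Now apply (3) with $U=B_1+B_2$, $V=-B_1$ and $W=B_3$. It gives
$$\Phi(B_1+\tfrac12B_2)\le\Phi(2B_1+B_2)\le\phi+4d+1.\qquad∎$$

**Lemma 3 (Gaussian Outer Bound).** Let $R$ lie in the capacity region of $\mathcal G_{m,S}$.

1. For every edge $i\to k$, $R_i+R_k\le L+1$.
2. Let $(P,T)$ be a test. If $\sigma\ge0$ and $R_i+R_k\ge L+1-\sigma$ for all $i\in P$ and $k\in T$, then
$$\min_{i\in P}R_i\le10S\sigma+2S^m.$$

*Proof:* Let $X_i\in\mathbb R^n$ be the independent codewords of a code. By Fano's inequality and a passage to the limit, it suffices to treat $R_k=\frac1nI(X_k;Y_k)$.

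Let $J_k$ be the interference at receiver $k$. The total received signal has average variance at most $3\cdot4^L$, so
$$R_k\le L+1-\Phi(J_k).$$
Each nonzero cross gain is at least the direct gain of the same transmitter. Hence, if $A$ is the contribution of user $i$ to $J_k$, then $R_i\le\Phi(A)\le\Phi(J_k)$. This proves 1).

Now let $k$ be a monitor, with $J_k=A+A'$. The same inequalities give $\Phi(A+A')\le R_i+\sigma\le\Phi(A)+\sigma$, and likewise for $A'$. Therefore
$$D(A|A')\le\sigma,\qquad D(A'|A)\le\sigma.\tag{4}$$
Applying (4) at the monitors $t_s$ and passing through $X_o$, we get
$$D(X_s|X_{s'})\le2\sigma\qquad(s,s'\in P\setminus\{o\}),\tag{5}$$
including when $s=s'$.

*Test $\mathsf A_j$.* Reveal $X_b$ to receiver $u_j$. Then $R_{u_j}\le D(X_{u_j}|X_{a_j})\le2\sigma$.

*Test $\mathsf B_j$.* We claim that $D(\lambda_{j-1}X_b|X_b)\le8\sigma+1$. For $j=1$, this follows from (5) and Lemma 2(5). For $j\ge2$, (4) at monitor $u_{j-1}$ and (5) give
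$$D(\lambda_{j-1}X_b|X_b)\le D(\lambda_{j-1}X_b|X_{a_{j-1}})+D(X_{a_{j-1}}|X_b)\le3\sigma.$$
By (1) and Lemma 2(4), it follows that $D(\lambda_jX_b|X_b)\le S(8\sigma+1)$.

Reveal $X_{a_j}$ to receiver $u_j$, and let $X_b'$ be an independent copy of $X_b$. By Lemma 2(3) and (2),
$$
\begin{aligned}
R_{u_j}&\le\Phi(X_{u_j}+\lambda_jX_b)-\Phi(\lambda_jX_b)\\
&\le\Phi(X_b'+X_{u_j}+\lambda_jX_b)-\Phi(X_b)+S^j\\
&\le D(X_{u_j}|X_b)+D(\lambda_jX_b|X_b)+S^j\\
&\le2\sigma+S(8\sigma+1)+S^j\ \le\ 10S\sigma+2S^m.
\end{aligned}
$$

*Test $\mathsf F$.* By (5), and by (4) at monitor $u_m$,
$$D(X_b|\lambda_mX_b)\le D(X_b|X_{a_m})+D(X_{a_m}|\lambda_mX_b)\le3\sigma.$$
Hence $D(X_b|2^{-L}X_b)\le3S\sigma$. The vector $2^{-L}X_b$ has power at most one, so
$$R_b\le\Phi(X_b)\le\Phi(2^{-L}X_b)+3S\sigma\le\tfrac12+3S\sigma.\qquad∎$$

## V. Codes for an Arbitrary Linear Model

We first show that two linear maps either separate a large subspace or are proportional on most of their domain.

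**Lemma 4.** Let $f,g:U\to Y$ be injective linear maps. Let $w$ be the largest dimension of a subspace $\Gamma$ with $f\Gamma\cap g\Gamma=0$. Then $g$ is a scalar multiple of $f$ on a subspace of codimension at most $4w$.

*Proof:* Take $\Gamma$ of dimension $w$ with this property. Put $Y_0=f\Gamma\oplus g\Gamma$, and let $\bar f,\bar g$ be the induced maps into $Y/Y_0$. For every $x$, the vectors $\bar fx$ and $\bar gx$ are linearly dependent, since otherwise $x$ could be adjoined to $\Gamma$.

Let $U'$ be a complement of $\ker\bar f$. Its codimension is at most $2w$. On $U'$, the map $(\bar f|_{U'})^{-1}\bar g$ is well defined and has every nonzero vector as an eigenvector. It is therefore a scalar $c$. Now $g-cf$ maps $U'$ into $Y_0$, so its kernel has codimension at most $2w$ in $U'$. ∎

**Lemma 5 (Linear Inner Bound).** Consider any linear model of $\mathcal G_{m,S}$, and let $\ell_k=\operatorname{rank}G_{kk}$. There are nonnegative numbers $\epsilon_e$, one for each edge, and $w_\tau$, one for each test, with the following properties. Users not mentioned have rate zero.

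1. For each edge $e=(i\to k)$, the rates $R_i=\epsilon_e$, $R_k=\ell_k$ are achievable.
2. For each test $\tau$, the rates $R_i=w_\tau$ on $P$ and $R_k=\ell_k-w_\tau$ on $T$ are achievable.
3. $\displaystyle 4\sum_\tau w_\tau\ \ge\ \ell_o+\sum_{s\in\Sigma}(\ell_s-\ell_{t_s})-\sum_e\epsilon_e .$

*Proof:* Restrict each input to a complement $V_i$ of $\ker G_{ii}$, and put $F_i=G_{ii}V_i$. Both spaces have dimension $\ell_i$.

For an edge $e=(i\to k)$, choose $V_e\subseteq V_i$ that $G_{ki}$ maps isomorphically onto $G_{ki}V_i\cap F_k$. Put $\epsilon_e=\ell_i-\dim V_e$. Let $J$ be a complement of $G_{ki}V_i\cap F_k$ in $G_{ki}V_i$. The preimage of $J$ in $V_i$ has dimension $\epsilon_e$. If user $i$ signals in this preimage, receiver $k$ decodes at full rate, because $J\cap F_k=0$. Receiver $i$ does not hear user $k$. This proves 1).

Let $U_0$ be the space of tuples $(x_i)_{i\in\Sigma\cup\{o\}}$ such that $x_i\in V_e$ for every edge $e$ leaving $i$, and
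$$G_{t_s,o}\,x_o=G_{t_s,s}\,x_s\qquad(s\in\Sigma).\tag{6}$$
Both sides of (6) lie in $F_{t_s}$. Hence $\dim U_0$ is at least the right side of 3). The maps in (6) are injective on the spaces $V_e$, so if one coordinate of a tuple vanishes, all do. Thus each projection $\pi_i:U_0\to V_i$ is injective. So are the three maps
$$f_j=G_{u_j,u_j}\pi_{u_j},\qquad\alpha_j=G_{u_j,a_j}\pi_{a_j},\qquad\beta_j=G_{u_j,b}\pi_b .$$

We now construct $U_0\supseteq U_1\supseteq\dots\supseteq U_m$. Apply Lemma 4 on $U_{j-1}$ to $(f_j,\alpha_j)$ and to $(f_j,\beta_j)$. Call the two separated subspaces $\Gamma_{\mathsf A_j}$ and $\Gamma_{\mathsf B_j}$. Let $U_j$ be the intersection of the two subspaces on which the maps are proportional. Finally, set $\Gamma_{\mathsf F}=U_m$ and $w_\tau=\dim\Gamma_\tau$. Then
$$\dim U_{j-1}-\dim U_j\le4w_{\mathsf A_j}+4w_{\mathsf B_j},$$
and summing over $j$ proves 3).

In test $\tau$, let each carrier $i$ signal in $\pi_i\Gamma_\tau$. By (6), the interference at a monitor $t_s$ lies in a subspace of $F_{t_s}$ of dimension $w_\tau$. If $u_j$ is a monitor, then $\Gamma_\tau\subseteq U_j$, so its interference lies in $f_j\Gamma_\tau\subseteq F_{u_j}$. Each monitor signals in a complement of this subspace and attains $\ell_k-w_\tau$.

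No monitor interferes with an active receiver. The receivers $o,a_0,a_1,b$ have no interference. When $u_j$ is a carrier, exactly one of $a_j,b$ is active. Its interference space meets $f_j\Gamma_\tau$ trivially, by the choice of $\Gamma_\tau$. Hence every carrier attains $w_\tau$, which proves 2). ∎

**Theorem 6 (Separation Theorem).** Let $m\ge1$, $S\ge50m$ and $L=S^{m+1}$. The gap between the capacity region of $\mathcal G_{m,S}$ and that of any linear model of it, over any finite field, is at least
$$\frac{L^{m/(m+1)}}{800\,m}-1 .$$

*Proof:* Let the gap be $\Delta$. Comparing single-user capacities gives
$$L-\Delta\le\ell_k\le L+1+\Delta\quad(k\ne b),\qquad\ell_b\ge L-S^m-\Delta.$$
No edge enters $b$. Thus Lemma 5(1) and Lemma 3(1) give $\epsilon_e\le3\Delta+1$. Substituting in Lemma 5(3),
$$4\sum_\tau w_\tau\ge L-S^m-(14m+25)\Delta-(5m+9)\ge L-S^m-39m(\Delta+1).$$

By Lemma 5(2), the Gaussian region contains a point with $R_i\ge w_\tau-\Delta$ on $P$ and $R_k\ge L-w_\tau-2\Delta$ on $T$. Lemma 3(2), with $\sigma=3\Delta+1$, yields
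$$w_\tau\le31S(\Delta+1)+2S^m.$$
There are at most $3m$ tests, so
$$L\le25mS^m+400mS(\Delta+1).$$
Since $25mS^m\le L/2$, we conclude that $\Delta+1\ge S^m/(800m)$. ∎

The bound does not come from rounding capacities to multiples of $\log|\mathbb F|$.

**Corollary 7 (Mixtures of Fields).** Theorem 6 holds for every region $\sum_\nu\theta_\nu\mathcal R_\nu$, where the $\theta_\nu$ are positive reals and the $\mathcal R_\nu$ are capacity regions of finitely many linear models, possibly over different fields.

*Proof:* Take the corresponding weighted sums of $\ell_k$, $\epsilon_e$ and $w_\tau$. The $\ell_k$ remain the single-user capacities, and all three statements of Lemma 5 are preserved. The proof of Theorem 6 uses nothing else about the model. ∎

**Corollary 8 (Additional Links).** Give $\mathcal G_{m,S}$ one message for every transmitter–receiver pair. Then every single-hop linear network on the same nodes, with no restriction on its links, has gap at least the bound of Theorem 6 divided by $2m+8$.

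*Proof:* Let the gap be $\Delta$, and put $K=2m+7$. If $g_{ki}=0$, the message from $i$ to $k$ has Gaussian capacity zero, so $\operatorname{rank}G_{ki}\le\Delta$. Deleting all such links changes each output by a vector in a fixed subspace of dimension at most $K\Delta$. By Lemma 1, the region moves by at most $K\Delta$. Now discard the cross messages and apply Theorem 6. ∎

## VI. A Matching Construction

The next theorem uses the shift model, with one coefficient on each link. The size of the field is chosen to fit the exponents.

**Theorem 9 (Powers of Two).** Consider a single-hop Gaussian network with single-antenna nodes and $N$ transmitters. Suppose its nonzero gains have the form $\pm2^{\nu}$, where $\nu$ takes at most $m+1$ nonnegative integer values, the largest being $L\ge1$. Then some linear model over a prime field has gap
$$O\big(L^{m/(m+1)}\log(2N)+N\big)$$
for every connection set. The implied constant is absolute.

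*Proof:* Put $S=\lfloor L^{1/(m+1)}\rfloor$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le S^m$ such that $q\nu/L$ is within $1/S$ of an integer for every exponent $\nu$. The exponent $L$ imposes no condition. Let $e_{ki}\in[0,q]$ be a nearest integer for the link $(k,i)$. Put
$$\beta=L/q\ge1,\qquad\kappa(l)=\lfloor l\beta\rfloor,\qquad\rho=\lceil\beta/S\rceil+1.$$
Choose a prime $p$ with $2^{\beta+1}<p\le2^{\beta+3}$.

The model has input symbols $\tilde x_{i,l}\in\mathbb F_p$ for $-q\le l<0$, with all other levels zero. Its outputs are
$$\tilde y_{k,s}=\sum_i g_{ki}\,\tilde x_{i,s-e_{ki}}\pmod p,\qquad0\le s<q.$$
Write $\tilde x_{i,l}=2^{\kappa(l)}c_{i,l}$ in $\mathbb F_p$, with integers $0\le c_{i,l}<p$. Define the real numbers
$$x_i=\sum_lc_{i,l}2^{\kappa(l)}\in[0,16],\qquad v_k=\sum_ig_{ki}x_i.$$

We show that $\tilde y_k$ and $\lfloor v_k\rfloor$ nearly determine each other. We have $v_k=\sum_sy_s2^{\kappa(s)-\rho}$, where the sum includes negative $s$ and
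$$y_s=2^{\rho-\kappa(s)}\sum_ig_{ki}2^{\kappa(s-e_{ki})}c_{i,s-e_{ki}}.$$
For a link of exponent $\nu$, we have $|\nu+\kappa(s-e_{ki})-\kappa(s)|\le\rho$. Hence $y_s$ is an integer with $|y_s|\le N4^\rho p$. For $s\ge0$, knowing $\tilde y_{k,s}$ is equivalent to knowing $y_s$ modulo $p$. Moreover,
$$\Big|\sum_{s'<s}y_{s'}2^{\kappa(s')-\rho}\Big|\le32N4^\rho\,2^{\kappa(s)-\rho}.\tag{7}$$

Put $M=67N4^\rho$. Given $\tilde y_k$, each of $y_0,\dots,y_{q-1}$ has at most $M$ possible values. Given these, (7) leaves at most $M$ values for $\lfloor v_k\rfloor$. Conversely, given $\lfloor v_k\rfloor$, (7) leaves at most $M$ values for each of $y_{q-1},\dots,y_0$ in turn. For any input distribution, both conditional entropies are therefore at most
$$\eta=(q+1)\log M\le4L/S+2q(4+\log(67N))=O\big(L^{m/(m+1)}\log(2N)\big).$$

To run a code for the model on the Gaussian network, send $x_i/16$. The integer $\lfloor v_k\rfloor-\lfloor16Y_k\rfloor$ has bounded second moment, and hence bounded entropy. Lemma 1 applies with loss $\eta+O(1)$.

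To run a Gaussian code on the model, write
$$X_i=\lfloor X_i\rfloor+x_i+\xi_i,\qquad0\le\xi_i<2^{-L},$$
where the $c_{i,l}$ are the blocks of binary digits between positions $\kappa(l)$ and $\kappa(l+1)$. Each block is smaller than $p$. Then
$$Y_k=\lfloor v_k\rfloor+\sum_ig_{ki}\lfloor X_i\rfloor+E_k+Z_k,\qquad|E_k|\le N+1.$$
By the power constraint, the integers $\lfloor X_i\rfloor$ have total entropy $O(N)$ per channel use. The term $E_k+Z_k$ carries at most $\log(N+2)$ further bits per use. Lemma 1 applies with loss $\eta+O(N)$. ∎

**Corollary 10 (Exact Order).** Fix $m\ge1$. Consider the $(2m+7)$-user interference channels whose nonzero gains are signed powers of two with at most $m+1$ exponents in $[0,L]$. The worst-case gap to the best linear model is $\Theta(L^{m/(m+1)})$ as $L\to\infty$.

*Proof:* Combine Theorem 9 with Theorem 6 for $S=\lfloor L^{1/(m+1)}\rfloor$. ∎

## VII. Connections Governed by Cuts

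We now allow relays and cycles. For sets $A$ of transmit antennas and $B$ of receive antennas, the Gaussian *cut value* is
$$\gamma(A,B)=\tfrac12\log\det\big(I+g_{B,A}\,g_{B,A}^{\mathsf T}\big).$$
The linear cut value is $\operatorname{rank}G_{B,A}$.

### A. A constant gap exists

We use two published results.

*Tropical bases* [16, Secs. 2.6 and 3.2]. For a closed subvariety $X\subseteq(\mathbb C^*)^r$, there are finitely many Laurent polynomials vanishing on $X$ with the following property. A rational vector $w$ is the vector of degrees of a point of $X$ over the Puiseux series in $z^{-1}$ if and only if, for each of these polynomials, the maximum of $\langle a,w\rangle$ over its exponents $a$ is attained at least twice.

*Hoffman's bound* [17]. The distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times its largest violation.

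**Theorem 11 (Approximation of Cuts).** For every $N$ there are a finite field $\mathbb F$ and a constant $c_N$ with the following property. Every Gaussian network with at most $N$ transmit and $N$ receive antennas has a linear model over $\mathbb F$ such that
$$|\operatorname{rank}G_{B,A}-\gamma(A,B)|\le c_N\qquad\text{for all }A,B.$$

*Proof:* Fix one of the finitely many zero patterns. List the minors $\mu$ that do not vanish identically on matrices with this pattern. By continuity, we may assume that none vanishes at $g$. Put $w_\mu=\log|\mu(g)|$. By the Cauchy–Binet formula, $\gamma(A,B)$ is within $N$ of
$$\varphi_{A,B}(w)=\max\big(\{0\}\cup\{w_\mu:\mu\text{ is a minor of the block }(B,A)\}\big).$$

Consider the complex matrices with this pattern whose listed minors are all nonzero. Their vectors of minors form a closed subvariety $X$ of the torus, because the entries are among the minors. Take a tropical basis for $X$. Each basis polynomial vanishes at $(\mu(g))_\mu$, so its two largest values $\langle a,w\rangle$ differ by a bounded amount.

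For each basis polynomial, impose the condition that these two exponents both attain the maximum. These conditions define one of finitely many rational polyhedral cones. By Hoffman's bound, $w$ is within a bounded distance of a point $w'$ of this cone. Subdivide the cones so that every $\varphi_{A,B}$ is linear on each piece, and choose finitely many rational generators $v$ for each piece.

After multiplication by a positive integer, each $v$ is the vector of degrees of the minors of a matrix over $\mathbb C((z^{-1}))$. Let this matrix act on inputs in $\mathbb C[[z^{-1}]]$, and keep only positive powers of $z$ at the outputs. Only finitely many coefficients matter, so we obtain a finite complex block matrix $G^v$ with the required zero blocks. By the Smith normal form over $\mathbb C[[z^{-1}]]$, its block $(B,A)$ has complex rank $\varphi_{A,B}(v)$.

The entries of all the $G^v$, together with the inverses of their nonzero minors, generate a finitely generated ring. Its quotient by a maximal ideal is a finite field $\mathbb F$, and reduction to $\mathbb F$ preserves which minors vanish.

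Finally, write $w'=\sum_v\theta_vv$ within one piece, with $\theta_v\ge0$. Take $\lfloor\theta_v/\log|\mathbb F|\rfloor$ parallel copies of each $G^v$. The ranks add, and they differ from $\varphi_{A,B}(w')$ by a bounded amount. ∎

In *multiple multicast*, all destinations want all messages. In *disjoint multicast*, one source has a separate message for each destination [2].

**Corollary 12.** Every Gaussian network with $N$ single-antenna nodes has one linear model whose gap is bounded by a function of $N$ for all multiple multicast and disjoint multicast connection sets.

*Proof:* For these connections, the capacity region of a linear network is the region defined by its cut values. The Gaussian region is within a gap depending only on $N$ of the region defined by $\gamma$. See [18] for multiple multicast and [19], [20] for disjoint multicast. Apply Theorem 11. ∎

### B. The constant is at least exponential

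**Theorem 13 (Multiple Access).** There is an absolute constant $c>0$ with the following property. For every $n\ge1$, some Gaussian multiple access channel with $3n+10$ single-antenna users and three receive antennas has gap at least $c\,2^n/n-1$ from every linear multiple access channel. Consequently, $c_N\ge2^{\Omega(N)}$ in Theorem 11.

*Proof:* Put $L=2^n$ and $x_j=2^{-2^j}$. The gain vectors are $2^L$ times the following vectors:

* the unit vectors $e_1,e_2,e_3$;
* $v_*=e_1-\frac12e_2-\frac12e_3$;
* $v_{ab}(x)=e_a-xe_b$, for $ab\in\{12,23,13\}$ and $x\in\{1,x_0,\dots,x_n\}$.

In a linear channel, each user has an image subspace at the receiver. Let $r(A)$ be the dimension of the sum of these subspaces over a set $A$ of users. The two capacity regions are the polymatroids with rank functions $\gamma$ and $r$. If their gap is $\Delta$, then $|r(A)-\gamma(A)|\le|A|\Delta$.

We use only sets with $|A|\le4$. If their unscaled vectors span $k$ dimensions, then $\gamma(A)\le kL+O(1)$. If they have a $k\times k$ minor equal to $\pm1$, then $\gamma(A)\ge kL$.

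Call a dimension *small* if it is $O(\Delta+1)$ with an absolute constant. Write $M\approx M'$ if $M-M'$ has small rank. We may remove or add a small number of dimensions to each user's subspace, since this changes $r(A)$ by a small amount for $|A|\le4$.

First shrink the subspaces $E_1,E_2,E_3$ of the unit vectors so that they are independent and have the same dimension $d$, with $|d-L|$ small. Up to small errors, the subspace of $v_{ab}(x)$ has dimension $d$, lies in $E_a\oplus E_b$, and meets $E_b$ trivially. We may therefore replace it by a graph
$$\{y-M_{ab}(x)y:y\in E_a\},\qquad M_{ab}(x):E_a\to E_b.$$
In the same way, replace the subspace of $v_*$ by $\{y-Py-Qy:y\in E_1\}$, with $P:E_1\to E_2$ and $Q:E_1\to E_3$. The sets $\{e_a,v_{ab}(1)\}$ show that $M_{12}(1)$ and $M_{23}(1)$ have small corank. Make them invertible, and use them to identify $E_1,E_2,E_3$.

The triple $v_{12}(x),v_{23}(x'),v_{13}(xx')$ spans a plane. The sum of its three graphs has dimension
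$$2d+\operatorname{rank}\big(M_{13}(xx')-M_{23}(x')M_{12}(x)\big).$$
Hence $M_{13}(xx')\approx M_{23}(x')M_{12}(x)$. Put $M_j=M_{12}(x_j)$. The cases $x'=1$, $x=1$ and $x=x'$ together give
$$M_{j+1}\approx M_j^2\qquad(0\le j<n).$$

The triples $\{v_*,v_{12}(\frac12),e_3\}$, $\{v_*,v_{13}(\frac12),e_2\}$ and $\{v_*,v_{12}(1),v_{23}(1)\}$ also span planes. They give $P\approx M_0$, $Q\approx M_0$ and $P+Q\approx I$. Thus $2M_0\approx I$. Since $x_n=2^{-L}$, we also have $\gamma(\{e_1,v_{12}(x_n)\})=L+O(1)$, so $M_n\approx0$.

The $n+2$ maps $I-2M_0$, $M_{j+1}-M_j^2$ and $M_n$ have no common nonzero null vector. In characteristic two, the first is the identity. In any other characteristic, a common null vector satisfies $M_jy=2^{-2^j}y$ for all $j$, and then $M_ny=0$ forces $y=0$. Their ranks therefore sum to at least $d$, which gives $2^n=O(n(\Delta+1))$.

The last statement follows because cut values within $c_N$ give multiple access regions with gap at most $c_N$. ∎

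## VIII. Conclusions

We compared Gaussian networks with the best linear models over arbitrary finite fields. For multiple multicast and disjoint multicast, a model with a gap independent of the gains exists. Matching cut values, however, can require a constant exponential in the network size. For interference channels, no model has a constant gap in general, and the exponent of $\log\mathrm{SNR}$ in the worst-case gap approaches one as users are added.

We determined the exact order only for gains that are signed powers of two with a fixed number of exponents. We have not determined the worst case over arbitrary real gains for a fixed number of users. Our lower bounds also use that the scalars form a field, and they do not cover models over general finite rings.
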